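# The Depth of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention architectures differ from standard neural networks by their use of multiplicative gating, and it has been proposed that gating saves depth. We determine this saving exactly. We consider exact computation by feedforward networks of any finite width, in which each neuron has its own, arbitrary, piecewise smooth activation function. For almost all weights, a softmax attention layer needs exactly 3 hidden layers without gating and 2 with gating. A transformer with $L$ blocks and GELU feedforward layers needs exactly $4L$ hidden layers without gating and $3L$ with gating. A gated GELU network with $L$ layers needs exactly $2L$ standard layers, and this factor of two is the largest possible. The lower bounds rest on two facts, both proved by differential algebra. A GELU neuron cannot be emulated by neurons with different level sets, which makes depth additive across blocks. And two standard layers cannot reproduce the indeterminacy $0/0$ of the softmax ratio.

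*"In later mathematics, the question as to the impossibility of certain solutions plays a preeminent part..."* David Hilbert, Mathematical Problems (1900).

## 1. Introduction

A standard artificial neuron forms a weighted sum and applies a function of one variable to it. Attention architectures also multiply the outputs of neurons by one another. What is gained by doing so?

Baldi and Vershynin [1] isolated these multiplications, which they call output gating and synaptic gating, as the building blocks of transformers [15]. They call the class of networks without gating the Standard Model (SM). Since the SM is already universal, they argued that the value of gating must lie elsewhere, in particular in a reduction of depth. Their evidence consists of SM circuits for the dot product and the softmax, and an estimate of about ten layers, linear ones included, for a complete attention operation. An exact compilation of whole transformers into networks without products is given in [11]. But constructions cannot show that any depth is saved. That requires a lower bound against all SM networks.

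Such a bound must hold for every width and every choice of activation functions, and these allow a great deal. With continuous activation functions, two hidden layers compute every continuous function on a cube [6]. Two hidden ReLU layers compute every continuous piecewise linear function (see [17] and its references). One hidden layer computes every polynomial, however many gating operations went into it.

Depth separations such as [14, 9] restrict the activation functions and bound the width, and the lower bounds for transformers in [10] concern size. Closest to our setting is the work of Ostrowski, Vitushkin and others on smooth versions of Hilbert's thirteenth problem (see [16]). In this tradition, Filom, Kording and Farhoodi [3] derived differential equations satisfied by all smooth networks with a given graph. These equations depend on the width. To our knowledge, neither the depth of attention nor the saving due to gating has been determined before.

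Here we determine both. In Section 2 we define the models and summarize the results. In Section 3 we give the constructions. In Section 4 we review the differential algebra that we need and prove the rigidity of GELU neurons, which is our main tool for deep networks. In Sections 5, 6 and 7 we prove matching lower bounds, first for gated networks, then for single attention layers, and then for transformers. The longest proof is in the Appendix.

## 2. Depth With and Without Gating

### 2.1. The two models

An *activation function* is any function $\mathbb R\to\mathbb R$ that is $C^\infty$ outside a finite set. Examples are the threshold, ReLU, logistic and exponential functions, as well as $\log|z|$ and $1/z$ with any value at $0$. (In [1] only differentiability outside a finite set is required.)

In an *SM network*, each hidden neuron applies its own activation function to a *preactivation*. This is an affine function of the inputs and of the outputs of the neurons in earlier layers. The outputs of the network are affine functions of the inputs and of all the hidden neurons. The widths are finite but otherwise arbitrary.

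A *gated network* is defined in the same way, with polynomials in place of affine functions. This covers output and synaptic gating with any multiplicities. As in [1], a gating operation does not count as an additional layer.

We write $D(f)$ for the least number of hidden layers of an SM network that equals $f$ on some nonempty open set, and $D^\times(f)$ for the same quantity for gated networks. Our lower bounds thus hold on every open set, however small. Our constructions work on the whole input space.

### 2.2. The architectures

Let $\Phi$ be the standard normal distribution function and $\varphi=\Phi'$. The GELU activation function [4] is $\gamma(z)=z\Phi(z)$.

**Gated GELU networks.** Fix a width $m\ge4$ and a nonconstant real analytic function $\rho:\mathbb R\to\mathbb R$. Starting from the input $x^0\in\mathbb R^m$, layer $\ell$ computes
$$x^\ell_\nu=\gamma(a_\nu)\,\rho(b_\nu),\qquad \nu=1,\dots,m, \tag{2.1}$$
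where $a_\nu,b_\nu$ are affine functions of $x^{\ell-1}$. The output is an affine function of $x^L$. The case $\rho=\gamma$ is output gating of one GELU neuron by another. The case $\rho(z)=z$ is the GEGLU layer of [12].

**Attention layers.** The input consists of $n\ge4$ tokens $x_1,\dots,x_n\in\mathbb R^d$, and
$$\mathrm{Att}_i(x)=\sum_{\alpha=1}^H\frac{\sum_j\exp(x_i^TB_\alpha x_j)\,V_\alpha x_j}{\sum_j\exp(x_i^TB_\alpha x_j)}. \tag{2.2}$$
The number of heads $H\ge1$ is arbitrary. As usual, $B_\alpha$ is a product of query and key matrices, and $V_\alpha$ is a product of output and value matrices. We assume that $d$ and the head dimension are at least $5$.

**Transformers.** A block maps $x$ to $x''$, where
$$x_i'=x_i+\mathrm{Att}_i(x),\qquad x_i''=x_i'+W_2\,\gamma(W_1x_i'+b_1)+b_2, \tag{2.3}$$
and the feedforward layer has width $m\ge d$. A transformer is a composition of $L$ blocks, each with its own weights. As in [1], there is no layer normalization and no mask.

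### 2.3. Summary

Table 1 lists the results. The upper bounds hold for all weights. The lower bounds hold for every output coordinate and for almost all weights, that is, outside a set of Lebesgue measure zero.

| Function | $D$ (Standard Model) | $D^\times$ (with gating) | Theorem |
|---|---|---|---|
| Gated GELU network with $L$ layers | $2L$ | $L$ | 5.1 |
| Attention layer | $3$ | $2$ | 6.2 |
| Transformer with $L$ blocks | $4L$ | $3L$ | 7.2 |

*Table 1. The exact number of hidden layers, minimized over all widths and all activation functions.*

## 3. Constructions: Gating and Attention in the Standard Model

We begin with the most that gating can save.

**Proposition 3.1.** *A gated network with $L\ge1$ hidden layers can be simulated by an SM network with $2L+1$ hidden layers, and with $2L$ if the preactivations of its first layer are affine.*

*Proof.* Every polynomial is a linear combination of powers of affine functions. So each stage of polynomials, including the output stage, costs one hidden layer. ∎

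Attention is cheaper than this simulation suggests, because the values can be moved into the denominator of the softmax.

**Proposition 3.2.** *An attention layer can be computed with 3 hidden layers in the SM, and with 2 in a gated network. A transformer with $L$ blocks can be computed with $4L$ and $3L$ hidden layers respectively.*

*Proof.* Fix a token and a head. Let $s_j$ be the scores and let $v_j$ be one coordinate of the values. With $\theta(z)=\log(1+z^2)$ we have $4v=e^{\theta(v+1)}-e^{\theta(v-1)}$. Hence
$$\frac{\sum_je^{s_j}v_j}{\sum_ke^{s_k}}=\frac14\sum_j\sum_{\epsilon=\pm1}\frac{\epsilon}{\sum_k\exp\big(s_k-s_j-\theta(v_j+\epsilon)\big)}.$$
The first SM layer computes the $\theta(v_j\pm1)$ and the squares needed for the quadratic forms $s_j$. The second computes the exponentials, and the third the reciprocals.

A gated network computes the $e^{s_j}$ in its first layer and $1/\sum_ke^{s_k}$ in its second. In both models, the feedforward part of a block adds one layer. ∎

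## 4. Differential Algebra Review

### 4.1. From networks to differential fields

A *differential field* is a field $U$ of characteristic zero with commuting derivations $\partial_1,\dots,\partial_N$ and *coordinates* $x_1,\dots,x_N\in U$ satisfying $\partial_ix_j=\delta_{ij}$. We write $du=(\partial_1u,\dots,\partial_Nu)$ and call $u$ *constant* if $du=0$. A *vector field* is a linear combination of the $\partial_i$. An extension of $U$ has the same coordinates but may have more constants.

For nonconstant $h$, the *functions of $h$* form the field
$$F(h)=F_U(h)=\{u\in U:\ du=u'\,dh\text{ for some }u'\in U\}.$$
Since mixed derivatives commute, $u'\in F(h)$. Two nonconstant elements are *equivalent*, written $h\sim g$, if $dh$ and $dg$ are proportional, that is, if $F(h)=F(g)$. For actual functions this means that they locally have the same level sets.

Let $\mathcal S_0$ be the set of affine functions of the coordinates with constant coefficients. Let $\mathcal S_{j+1}$ be the sum of $\mathcal S_j$ and all $F(h)$ with nonconstant $h\in\mathcal S_j$. Similarly, let $\mathcal G_0$ be the ring of polynomials, and let $\mathcal G_{j+1}$ be the ring generated by $\mathcal G_j$ and all $F(h)$ with nonconstant $h\in\mathcal G_j$.

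An expression for an element of one of these classes involves finitely many $h$, counting all layers. We fix one expression and call these $h$ the *preactivations* of the element. The *level* of a nonconstant $a$ is the least $j$ such that $a$ is equivalent to an element of $\mathcal S_j$. The *gated level* is defined in the same way with $\mathcal G_j$.

**Lemma 4.1.** *Let $f$ be real analytic with $D(f)\le j$. Then there is a point $x^*$ such that the Taylor series of $f$ lies in the class $\mathcal S_j$ of the field $U=\operatorname{Frac}\mathbb R[[x-x^*]]$. The same holds for $D^\times$ and $\mathcal G_j$.*

*Proof.* Start with an open ball on which the network equals $f$, and go through the neurons in order. If a preactivation is constant on the current ball, so is the output. Otherwise it takes a value near which the activation function is smooth, and we shrink the ball accordingly. In the end all the neurons are smooth. Take Taylor series at the center and apply the chain rule. ∎

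The constants of this field $U$ are the real numbers. The architectures of Section 2.2 and the networks of Section 3 that simulate them are analytic at every real input. We identify their neurons with elements of $U$.

### 4.2. Two standard lemmas

The next two lemmas are standard [5]. We include their short proofs.

**Lemma 4.2.** *Let $\Delta$ be a set of derivations of a field $U$. Let $M$ be a subfield stable under $\Delta$, and let $F$ be a subfield killed by $\Delta$. Suppose that $M_0=M\cap F$ contains every element of $M$ killed by $\Delta$. Then $M\otimes_{M_0}F$ has no $\Delta$-stable ideals other than $0$ and itself. In particular, it is isomorphic to the subring $M[F]$ of $U$.*

*Proof.* In a nonzero stable ideal, take a nonzero element $\sum a_i\otimes f_i$ with the fewest terms, normalized so that $a_1=1$. Applying any $\delta\in\Delta$ gives a shorter element, so all the $\delta a_i$ vanish. Thus all $a_i\in M_0$, and the element is a unit. The last statement follows because the kernel of the map to $U$ is a stable ideal. ∎

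A *variation* is a derivation, with values in an extension field, that commutes with all the $\partial_i$.

**Lemma 4.3.** *Let $M\subset U$ be a subfield stable under the $\partial_i$. Every variation $X:M\to U$ extends to a variation $X:U\to U'$ for some extension $U'$. Moreover, we can arrange that $Xw\ne0$ for every $w\in U$ that is transcendental over $M$.*

*Proof.* Take a transcendence basis $(b_\alpha)$ of $U$ over $M$ and new indeterminates $\dot b_\alpha$. Put $U'=U(\dot b_\alpha)$, define $Xb_\alpha=\dot b_\alpha$, and define $\partial_i\dot b_\alpha=X\partial_ib_\alpha$. The commutators $[X,\partial_i]$, and then $[\partial_i,\partial_j]$, vanish on generators and hence everywhere. If $w$ is transcendental over $M$, then some $\dot b_\alpha$ has a nonzero coefficient in $Xw$. ∎

By applying the lemma repeatedly, we can give finitely many variations a common target field.

### 4.3. Rigidity of GELU neurons

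For a variation $X$ and $u\in F(h)$, put
$$X_hu=Xu-u'\,Xh .$$
If we think of $u$ as the output of a neuron with preactivation $h$, then $X_h$ measures the change in its activation function. Applying $X$ to $du=u'dh$ gives $d(X_hu)=(X_hu')\,dh$. So $X_hu$ is again a function of $h$, and $(X_hu)'=X_hu'$.

For two variations of a field into itself, expansion gives
$$XYu-u'\,XYh=X_hY_hu+(Y_hu')Xh+(X_hu')Yh+u''\,Xh\,Yh.$$
The last three terms together are symmetric in $X$ and $Y$. Therefore
$$[X,Y]_h=[X_h,Y_h]. \tag{4.1}$$

The next theorem says that we can perturb one GELU neuron while leaving the activation functions of all inequivalent neurons unchanged. The exponential does not have this property, because $e^a=e^{a+b}e^{-b}$.

**Theorem 4.4 (Rigidity).** *Let $U=\operatorname{Frac}\mathbb R[[x-x^*]]$. Let $a_1,\dots,a_p\in U$ be nonconstant analytic functions, and let $\mathcal H\subset U$ be a finite set of nonconstant elements. Then there are an extension $\bar U$ and variations $Z_1,\dots,Z_p:\bar U\to\bar U$, killing $\mathbb R$ and the coordinates, such that for each $\nu$:*

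1. $(Z_\nu)_{a_\nu}\Phi(a_\nu)=1$;
2. *$(Z_\nu)_h=0$ on $F_{\bar U}(h)$ for every $h\in\mathcal H$ with $h\not\sim a_\nu$.*

*Proof.* Fix $a=a_\nu$, and let $h_1,\dots,h_W$ be the elements of $\mathcal H$ that are not equivalent to $a$.

By Liouville's theorem $\Phi$ is not elementary [8], so $a,\varphi(a),\Phi(a)$ are algebraically independent over $\mathbb R$. On $E=\mathbb R(a,\varphi(a),\Phi(a))$ consider the derivations
$$\sigma=\varphi\frac{\partial}{\partial\varphi}+\Phi\frac{\partial}{\partial\Phi},\qquad\tau=\frac{\partial}{\partial\Phi}.$$
Both commute with $d/da$, since $\Phi'=\varphi$ and $\varphi'=-a\varphi$. They satisfy $[\sigma,\tau]=-\tau$.

*Step 1: one neuron at a time.* Let $h=h_l$. Complete $a,h$ by some of the $x_i$ to $N$ elements with independent differentials. Let $\tilde\partial_1,\dots,\tilde\partial_N$ be the dual vector fields, which commute.

By Lemma 4.2 with $\Delta=\{\tilde\partial_1\}$, we have $E[F(h)]=E\otimes_{\mathbb R}F(h)$. So there is a derivation $\tilde X$ of the field generated by $E$ and $F(h)$ that equals $\sigma$ on $E$ and $0$ on $F(h)$. It commutes with the $\tilde\partial_i$. Extend it to $U$ by Lemma 4.3, applied to the $\tilde\partial_i$. The $\partial_i$ extend to the new field as the same combinations of the $\tilde\partial_i$, and they still commute. Put
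$$X^l=\tilde X-\sum_i(\tilde Xx_i)\,\partial_i .$$
Each $[X^l,\partial_j]$ is a vector field that kills the coordinates, so it vanishes. Thus $X^l$ is a variation killing $\mathbb R$ and the coordinates. Vector fields obey the chain rule, so the correction term changes neither $\tilde X_a$ nor $\tilde X_h$. Hence $X^l_a=\sigma$ on $E$, and $X^l_{h_l}=0$ on $F(h_l)$.

The same construction without $h$ gives a variation $Y$, killing $\mathbb R$ and the coordinates, with $Y_a=\tau$ on $E$.

*Step 2: a common domain.* Put $U_0=U$. Suppose that $X=X^l$ maps $U_i$ to $U_{i+1}$ and that $X_h=0$ on $F_{U_i}(h)$, where $h=h_l$. The derivation $u\mapsto u'Xh$ of $F_{U_{i+1}}(h)$ agrees with $X$ on $F_{U_i}(h)$. By Lemma 4.2, applied to the vector fields over $U$ that kill $h$, the two combine into a derivation of the field generated by $U_i$ and $F_{U_{i+1}}(h)$. It is a variation, because
$$X\partial_ju=u''Xh\,\partial_jh+u'\partial_jXh=\partial_jXu.$$
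Extend it to $U_{i+1}$ by Lemma 4.3. Do this for all the $X^l$, extend $Y$ as well, and do so for every $\nu$, with a common target $U_{i+2}$. On $\bar U=\bigcup_iU_i$ all these variations map the field into itself, and $X^l_{h_l}=0$ on $F_{\bar U}(h_l)$.

*Step 3: commutators.* Put $Z_\nu=(-1)^W[X^W,[\dots,[X^1,Y]\dots]]$. By (4.1), $(Z_\nu)_{h_l}$ is an iterated commutator with one zero entry, so it vanishes. Also by (4.1), $(Z_\nu)_a=\tau$ on $E$. ∎

Passing from pairs to many factors by commutators is a familiar device for subdirect products of groups (e.g. [7]).

**Lemma 4.5.** *In Theorem 4.4, suppose that $a_\nu$ lies in $\mathcal S_j$ and has level $j$, and that $\mathcal H$ contains the preactivations of $a_\nu$ and of $f$.*

1. *If $f\in\mathcal S_j$, then $Z_\nu f=0$. In particular $Z_\nu a_\nu=0$, $Z_\nu\Phi(a_\nu)=1$, and $Z_\nu$ preserves $F_{\bar U}(a_\nu)$.*
2. *If $f\in\mathcal S_{j+1}$, then $Z_\nu f\in F_{\bar U}(a_\nu)$.*

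*Part 1 also holds for $\mathcal G_j$ and the gated level.*

*Proof.* No element of $\mathcal S_{j-1}$ is equivalent to $a_\nu$. So $Z_\nu u=u'Z_\nu h$ for every neuron $u\in F(h)$ in the first $j$ layers, and part 1 follows by induction on the layer. The same argument applies to $\mathcal G_j$. For a neuron in layer $j+1$, we have $Z_\nu u=0$ if $h\not\sim a_\nu$, and $Z_\nu u\in F_{\bar U}(a_\nu)$ otherwise. ∎

## 5. Depth of Gated Networks

We can now show that one gating operation per neuron achieves the full factor of two in Proposition 3.1.

**Theorem 5.1.** *For almost all weights, a gated GELU network $f$ with $L$ layers has $D(f)=2L$ and $D^\times(f)=L$.*

*Proof.* The upper bounds follow from Proposition 3.1. For the lower bounds we assume that:

- all the weights are nonzero;
- in each layer, any four of the linear parts of the $a_\nu$ and $b_\nu$ are independent;
- no map $x^0\mapsto x^\ell$ has identically zero Jacobian determinant.

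The last condition holds when $a_\nu=x^{\ell-1}_\nu$ and the $b_\nu$ are constants with $\rho(b_\nu)\neq0$. By analyticity, all three conditions hold for almost all weights. They imply that in each layer any four of the $da_\nu,db_\nu$ are independent.

We claim that every affine function $c$ of $x^\ell$ whose linear coefficients are all nonzero has level at least $2\ell$ and gated level at least $\ell$. By Lemma 4.1 this proves the theorem. The claim is trivial for $\ell=0$.

For $\ell\ge1$, put $j=2\ell-2$ and write
$$c=w_0+\sum_\nu w_\nu\,a_\nu\Phi(a_\nu)\,\rho(b_\nu).$$
The $a_\nu$ and $b_\nu$ lie in $\mathcal S_j$, and the $a_\nu$ have level $j$ by induction. Suppose that $c\sim g$ with $g\in\mathcal S_{j+1}$. Apply Theorem 4.4 to $a_1$ and $a_2$, with $\mathcal H$ containing $c$, all the $a_\nu$ and $b_\nu$, their preactivations, and those of $g$. By Lemma 4.5,
$$Z_\nu c=w_\nu a_\nu\rho(b_\nu)\ne0,\qquad\nu=1,2.$$
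Since $Z_2$ kills $F(a_1)$ and $Z_1$ kills $F(a_2)$, the element $c$ is equivalent to neither $a_1$ nor $a_2$. Hence $Z_\nu g=g'Z_\nu c$, where $dg=g'dc$ and $g'\ne0$. Dividing, we get
$$\frac{\rho(b_1)}{\rho(b_2)}=\frac{Z_1g/(w_1a_1)}{Z_2g/(w_2a_2)}.$$
By Lemma 4.5, the right side is a function of $a_1$ divided by a function of $a_2$. Its differential therefore lies in the span of $da_1$ and $da_2$. This contradicts the independence of $da_1,da_2,db_1,db_2$. So $c$ has level at least $j+2$.

For the gated level, suppose that $c\sim g$ with $g\in\mathcal G_{\ell-1}$. The same computation gives $Z_1g\neq0$, which contradicts part 1 of Lemma 4.5. ∎

## 6. Depth of Single Attention Layers

To stack attention layers later, we need a lower bound that survives arbitrary transformations of each input and of the output.

Let $U$ be any differential field, with coordinates $t_1,\dots,t_N$. Let $\mathcal S_0^*=\sum_iF(t_i)$, and let $\mathcal G_0^*$ be the ring generated by the $F(t_i)$. Define $\mathcal S_j^*$ and $\mathcal G_j^*$ from these by the recursions of Section 4.1. Then $\mathcal S_j\subset\mathcal S_j^*$ and $\mathcal G_j\subset\mathcal G_j^*$.

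Let $r\ge q\ge3$. Let $s_1,\dots,s_r$ be quadratic polynomials and $v_1,\dots,v_q$ affine functions, all with constant coefficients. Let $y_1,\dots,y_r\in U$ be nonzero with $dy_j=y_j\,ds_j$. We call
$$a=b+\frac PQ,\qquad P=\sum_{j\le q}v_jy_j,\qquad Q=1+\sum_{j\le q}y_j \tag{6.1}$$
an *attention ratio* if $b$ is a rational function of $t,y_{q+1},\dots,y_r$ with constant coefficients and the following conditions hold.

**(A1)** For every nonzero integer combination $s$ of $s_1,\dots,s_r$, the coordinates can be split into two groups $I_1,I_2$ such that the matrix $(\partial_i\partial_{i'}s)_{i\in I_1,\,i'\in I_2}$ has rank at least $5$.

**(A2)** The vectors $ds_1,\dots,ds_q,dv_1,\dots,dv_q$ are linearly independent.

**Theorem 6.1.** *An attention ratio is nonconstant, and it is not equivalent to any element of $\mathcal S_2^*$ or of $\mathcal G_1^*$.*

The proof is in the Appendix, and the idea is as follows. Over the complex numbers, all the level sets of $a$ meet along the set $P=Q=0$. So no nonconstant function of $a$ is regular there. We show that every element of $\mathcal S_2^*$ or $\mathcal G_1^*$ can be continued regularly to this set. Fefferman [2] used complex singularities to recover the layers of tanh networks. Our activation functions need not have any analytic continuation, so we carry out the continuation algebraically.

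**Theorem 6.2.** *For almost all weights, every output coordinate $f$ of an attention layer has $D(f)=3$ and $D^\times(f)=2$.*

*Proof.* For almost all weights, every nonzero integer combination of the $B_\alpha$ has rank at least $5$, since each of these countably many conditions fails only on a proper algebraic set. Let $w\in\mathbb R^d$ satisfy $V_1^Tw\ne0$. For almost all weights, this includes all the coordinate vectors. We check that $w\cdot\mathrm{Att}_i(x)$, plus any affine function, is an attention ratio. By symmetry we take $i=1$.

For $j\ge2$, put
$$s_{\alpha j}=x_1^TB_\alpha(x_j-x_1),\qquad y_{\alpha j}=e^{s_{\alpha j}},\qquad v_j=w\cdot V_1(x_j-x_1).$$
The first head contributes $w\cdot V_1x_1+P/Q$, with $q=n-1$. All the other terms go into $b$.

For (A1), separate $x_1$ from the other tokens. The mixed derivatives of $\sum\lambda_{\alpha j}s_{\alpha j}$ in $x_1$ and $x_j$ form the matrix $\sum_\alpha\lambda_{\alpha j}B_\alpha$, which has rank at least $5$ for some $j$.

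For (A2), only $ds_{1j}$ and $dv_j$ have components along $x_j$. These components are $B_1^Tx_1$ and $V_1^Tw$, which are independent.

The lower bounds now follow from Lemma 4.1 and Theorem 6.1, and the upper bounds from Proposition 3.2. ∎

*Remark 6.3.* The verification of (A1) and (A2) is unchanged if each token $x_i$ is replaced by a surjective affine function of its own group of variables, over any field of constants containing $\mathbb R$.

## 7. Depth of Transformers

### 7.1. Composition

A lower bound for one block does not by itself rule out savings across blocks. Rigidity does. It lets us treat the outputs of a GELU layer as new input variables, in every network that computes the same function.

**Theorem 7.1 (Composition).** *Let $U=\operatorname{Frac}\mathbb R[[x-x^*]]$. Let $a_1,\dots,a_p\in\mathcal S_j$ be pairwise inequivalent analytic functions of level $j$. Let $\mathcal H$ be a finite set of nonconstant elements that contains them and their preactivations. Then there are a field $k\supset U$ and an injective ring homomorphism $\Theta:U\to k[[t_1,\dots,t_p]]$ with the following properties, where $d_t$ is the differential in the variables $t$.*

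1. *$\Theta\Phi(a_\nu)=\Phi(a_\nu)+t_\nu$, and $\Theta F(a_\nu)\subset k[[t_\nu]]$.*
2. *If $h\in\mathcal H$ is equivalent to no $a_\nu$ and $u\in F(h)$, then $d_t\Theta u=(\Theta u')\,d_t\Theta h$.*
3. *Suppose that $\mathcal H$ contains the preactivations of $f$. If $f\in\mathcal S_j$, then $\Theta f=f$. If $f\in\mathcal S_{j+1+i}$, then $\Theta f$ lies in the class $\mathcal S_i^*$ of $\operatorname{Frac}k[[t]]$.*

*The same holds with $\mathcal G$ and the gated level in place of $\mathcal S$ and the level.*

*Proof.* Take $k=\bar U$ and $Z_1,\dots,Z_p$ from Theorem 4.4. Let the $Z_\nu$ act on the coefficients of power series, and put
$$\Theta=e^{t_1Z_1}\circ\dots\circ e^{t_pZ_p}.$$
This is a ring homomorphism, and it is injective because $U$ is a field.

By Lemma 4.5, every $Z_\mu$ kills every $a_\nu$. So $Z_\mu$ kills $F_{\bar U}(a_\nu)$ for $\mu\ne\nu$, while $Z_\nu$ preserves this field and sends $\Phi(a_\nu)$ to $1$. This gives part 1.

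In part 2 we have $Z_\nu u^{(i)}=u^{(i+1)}Z_\nu h$ for all $\nu$ and $i$. Hence
$$\Theta u=\sum_{i\ge0}u^{(i)}\,\frac{(\Theta h-h)^i}{i!}.$$
For a single factor $e^{t_\nu Z_\nu}$ this is Faà di Bruno's formula, and by the binomial theorem it is preserved under composition. Differentiating in $t$ gives part 2.

The first statement of part 3 follows from Lemma 4.5. For the second, consider a neuron $u\in F(h)$ in layer $j+1$ or later. If $h\sim a_\nu$, then $\Theta u$ is a function of $t_\nu$. Otherwise, by part 2, $\Theta u$ is a function of $\Theta h$, and it is constant if $\Theta h$ is. In layer $j+1$, $\Theta h=h$ is constant, so $\Theta u\in\mathcal S_0^*$ in both cases. Induction on the layer completes the proof. The gated case is identical. ∎

### 7.2. Stacks of blocks

**Theorem 7.2.** *For almost all weights, every output coordinate $f$ of a transformer with $L$ blocks has $D(f)=4L$ and $D^\times(f)=3L$.*

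*Proof.* The upper bounds are given by Proposition 3.2. For the lower bounds we assume that in each block:

- every nonzero integer combination of the $B_\alpha$ has rank at least $5$;
- the rows $w$ of $W_1$ are pairwise nonparallel and satisfy $V_1^Tw\ne0$;
- $W_2$ has rank $d$;
- the map from the input of the transformer to $x'$ has a Jacobian determinant that is not identically zero.

The last condition holds when all the $V_\alpha$ and $W_2$ vanish. So by analyticity all four conditions hold for almost all weights. They imply that the GELU preactivations $a_{i\nu}=(W_1x_i'+b_1)_\nu$ of a block are pairwise inequivalent.

In block $\ell$, the coordinates of $x'$ and the $a_{i\nu}$ lie in $\mathcal S_j$ with $j=4\ell-1$, by Proposition 3.2. We show by induction that the $a_{i\nu}$ have level exactly $j$. For $\ell=1$ they are attention ratios, by the proof of Theorem 6.2, and Theorem 6.1 applies.

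Assume the statement for block $\ell$. Let $c$ be a GELU preactivation of block $\ell+1$, and suppose that $c\sim g$ with $g\in\mathcal S_{j+3}$. As a function of the output $x''$ of block $\ell$, the element $c$ has the form (6.1).

Apply Theorem 7.1 to the $a_{i\nu}$. Include in $\mathcal H$ the element $c$, its scores $s$, and the preactivations of $x'$ and $g$. Since $\gamma(a)=a\Phi(a)$, we obtain
$$\Theta x_i''=x_i''+W_2\,(a_{i1}t_{i1},\dots,a_{im}t_{im})^T. \tag{7.1}$$
Thus each token becomes a surjective affine function of its own variables.

For each score $s$, the polynomial $\Theta s$ involves more than one variable. By part 1 of Theorem 7.1, $s$ is equivalent to no $a_{i\nu}$. By part 2, $y=e^s$ satisfies $d_t\Theta y=\Theta y\,d_t\Theta s$. So $\Theta c$ is an attention ratio, by Remark 6.3.

By Theorem 6.1, $\Theta c$ is not a function of a single variable. So $c$ is equivalent to no $a_{i\nu}$ either, and part 2 gives $\Theta g\sim\Theta c$. But $\Theta g\in\mathcal S_2^*$ by part 3. This contradicts Theorem 6.1, so $c$ has level $j+4$.

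Finally, let $f$ be a coordinate of the output of block $L$, and suppose that $f\in\mathcal S_{4L-1}$. Apply Theorem 7.1 to the last block, with the preactivations of $x'$ and $f$ in $\mathcal H$. Then $\Theta f=f$, which contradicts (7.1). By Lemma 4.1, $D(f)\ge4L$.

In the gated case, take $j=3\ell-1$ and $g\in\mathcal G_{j+2}$. Then $\Theta g\in\mathcal G_1^*$, and the same argument gives $D^\times(f)\ge3L$. ∎

## 8. Conclusion

Gating does reduce depth, and the reduction can be measured exactly. It is a factor of two for gated GELU networks and one layer in four for transformers. No amount of width and no choice of piecewise smooth activation functions recovers the difference. The savings occur for almost all weights, and they add up over the layers.

These results concern exact computation, as do the circuits in [1]. By universal approximation, shallower networks can approximate all the functions considered here, and we give no bound on the width that this requires.

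The results for one attention layer do not involve the feedforward activation function. The results for deep networks use the derivations $\sigma$ and $\tau$ of Section 4.3, which exist for GELU but not for the logistic function or ReLU. The exact depth remains open for those activation functions, for stacks of attention layers alone, and for blocks with layer normalization.

## 9. Appendix: Detailed Proof of Theorem 6.1

We keep the notation of (6.1) and write $y=(y_1,\dots,y_r)$. Let $K\subset U$ be the field generated by the $F_U(t_i)$. It is stable under the $\partial_i$, and it contains $\mathcal S_0^*$ and $\mathcal G_0^*$. When we pass to extensions $U'$ and $U''$, we keep $K$ fixed and write $F'(h)$ and $F''(h)$ for the functions of $h$ in those fields.

### 9.1. Two neurons do not produce the exponentials

**Lemma 9.1.** *Let $U'$ be any extension of $U$, and let $h,\tilde h\in\mathcal S_0^*$ be nonconstant. Then $y_1,\dots,y_r$ are algebraically independent over $M=K(F'(h),F'(\tilde h))$.*

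*Proof.* We may assume that $U'$ is algebraically closed. Suppose that there is a relation. Following Kolchin and Ostrowski, take one of the form $\sum_{\lambda\in\mathbb Z^r}c_\lambda y^\lambda=0$ over $M$ with the fewest terms, normalized so that $c_0=1$. Its derivatives are shorter relations, so every $c_\lambda y^\lambda$ is constant. All the constants lie in $M$. Hence $z=y^\lambda\in M$ for some $\lambda\ne0$, and $dz=z\,ds$ with $s=\sum\lambda_js_j$.

Take $I_1,I_2$ from (A1), and let $K_1,K_2$ be the fields generated by the $F_U(t_i)$ in the two groups. Note that $\partial_ih$ and $\partial_i\tilde h$ lie in $F_U(t_i)$. So, among the vector fields $\xi=\sum_{i\in I_1}e_i\partial_i$ with $e_i\in K_1$, those that kill $h$ and $\tilde h$ have codimension at most $2$. The same holds for the vector fields $\eta$ in the second group. Since the rank in (A1) exceeds $4$, we can choose such $\xi$ and $\eta$ with $\eta\xi s\ne0$. These two vector fields commute.

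Let $A=\ker\eta$ and $B=\ker\xi$ in $U'$. The field $C=A\cap B$ is algebraically closed. Every generator of $M$ lies in $A$ or in $B$, so $z\in\operatorname{Frac}A[B]$.

Since $\xi z=z\,\xi s$ and $\xi s\in A[B]$, the nonzero ideal $\{e\in A[B]:ez\in A[B]\}$ is stable under $\xi$. By Lemma 4.2 it contains $1$. The same applies to $z^{-1}$, so $z$ is a unit of $A[B]=A\otimes_CB$.

By the units theorem of Rosenlicht and Sweedler [13], every unit in a tensor product of two fields over an algebraically closed field is a pure tensor. Thus $z=z_1z_2$ with $z_1\in A$ and $z_2\in B$. Then $\xi s=\xi z_1/z_1\in A$, so $\eta\xi s=0$, a contradiction. ∎

In particular, $K[y]$ is a polynomial ring, and $a$ is nonconstant. The $v_j$ are distinct and nonzero by (A2). So the equations $P=Q=0$ define an affine subspace of codimension two in $K^r$, on which no $y_j$ vanishes identically. We write $\omega\wedge dP\wedge dQ$ for the list of $3\times3$ minors of the three vectors.

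**Lemma 9.2.** *Let $A\supset K$ be a field over which the $y_j$ are algebraically independent, and let $\omega\in A^N$. If $\omega\wedge dP\wedge dQ\equiv0$ modulo $(P,Q)A[y]$, then $\omega=0$.*

*Proof.* We have
$$dP=\sum_{j\le q}y_j(dv_j+v_jds_j),\qquad dQ=\sum_{j\le q}y_jds_j.$$
By (A2), these vectors are independent at every point $y$ of the subspace $P=Q=0$. So at each such point $\omega=\alpha\,dP+\beta\,dQ$ for some $\alpha,\beta$.

Since $q\ge3$, there are two such points with different vectors $(y_1,\dots,y_q)$. These vectors both have sum $-1$, so they are not proportional. Comparing the coefficients of the $dv_j$ at the two points gives $\alpha=0$ at both. Comparing those of the $ds_j$ then gives $\beta=0$. ∎

### 9.2. Continuation to the set $P=Q=0$

Let $R_0$ be the localization of $K[y]$ at the prime ideal $(P,Q)$. We call a subring $R$ of an extension $U'$ *good* if:

- it contains $R_0$ and is stable under the $\partial_i$;
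- it is local, with maximal ideal $\mathfrak m=(P,Q)R$;
- $\bigcap_k\mathfrak m^k=0$.

Its elements play the role of functions that are regular along $P=Q=0$. The ring $R_0$ is good. If $R\subset R'$ are both good, then $\mathfrak m'\cap R=\mathfrak m$. The *order* of a nonzero $w\in R$ is the largest $k$ with $w\in\mathfrak m^k$.

By Lemma 9.2, some $2\times2$ minor of $(dP,dQ)$ is a unit. So there are vector fields $\xi_1,\xi_2$ over $R$ that are *dual to $P,Q$*, meaning that $\xi_1P=\xi_2Q=1$ and $\xi_1Q=\xi_2P=0$. Any such pair satisfies Euler's identity
$$P\,\xi_1w+Q\,\xi_2w\equiv kw\pmod{\mathfrak m^{k+1}},\qquad w\in\mathfrak m^k. \tag{9.1}$$
Thus, if $w$ has order $k\ge1$, one of $\xi_1w,\xi_2w$ has order $k-1$. It follows that the only ideals of $R$ stable under $\xi_1$ and $\xi_2$ are $0$ and $R$.

**Lemma 9.3.** *No good ring contains an element equivalent to $a$.*

*Proof.* Suppose that $f\in R$ and $f\sim a$. We have $b\in R_0$ and $a=\tilde P/Q$, where $\tilde P=P+bQ$. The elements $\tilde P,Q$ generate $\mathfrak m$, and some minor of $(d\tilde P,dQ)$ is a unit, say in columns $i$ and $i'$.

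Let $\xi_1,\xi_2$ be the combinations of $\partial_i,\partial_{i'}$ that are dual to $\tilde P,Q$. They commute. The vector field $\mathcal E=\tilde P\xi_1+Q\xi_2$ kills $a$, so $\mathcal Ef=0$. Applying $\xi_1$, we get $\mathcal Ew=-w$ for $w=\xi_1f$.

Now $w=f'/Q\ne0$, where $df=f'da$. If $w$ has order $k$, then Euler's identity gives $(k+1)w\in\mathfrak m^{k+1}$, which is impossible. ∎

We call $g\in R$ *transversal* if $dg\wedge dP\wedge dQ\not\equiv0$ modulo $\mathfrak m$. A transversal element remains transversal in every larger good ring. By Lemma 9.2, every nonconstant element of $K$ is transversal. The next lemma says that all the functions of a transversal element can be continued.

**Lemma 9.4.** *If $R\subset U'$ is good and $g\in R$ is transversal, then some localization of $R[F'(g)]$ is good.*

*Proof.* Put $F=F'(g)$ and $F_0=F\cap\operatorname{Frac}R$. Let $\Delta$ be the set of vector fields over $R$ that kill $g$. By transversality, $\Delta$ contains a pair $\xi_1,\xi_2$ dual to $P,Q$.

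For $u\in F_0$, the nonzero ideal $\{e\in R:eu\in R\}$ is stable under $\xi_1$ and $\xi_2$. So $u\in R$, and thus $F_0\subset R$. By Lemma 4.2, $R[F]=R\otimes_{F_0}F$. Therefore
$$R[F]/(P,Q)=(R/\mathfrak m)\otimes_{F_0}F.$$
This ring is nonzero, and it is reduced because the characteristic is zero.

Let $R'$ be the localization of $R[F]$ at a minimal prime over $(P,Q)$. Then $R'/(P,Q)$ is a field, so the maximal ideal is $\mathfrak m'=(P,Q)R'$. The ring $R'$ is stable under the $\partial_i$, because $\partial_iu=u'\partial_ig$ for $u\in F$.

The ideal $J=\bigcap_k(\mathfrak m')^k$ is stable under $\Delta$. If $J\ne0$, then by Lemma 4.2 the set $J\cap R[F]$ generates the unit ideal of $(\operatorname{Frac}R)[F]$. Clearing denominators, we get $J\cap R\ne0$. This ideal of $R$ is stable under $\xi_1$ and $\xi_2$, so it contains $1$, a contradiction. ∎

### 9.3. Preactivations of the second layer are transversal

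Fix nonconstant $h_1,\dots,h_W\in\mathcal S_0^*$. We call a good ring in $U'$ *basic* if it is a localization of $K[y,F'(h_1),\dots,F'(h_W)]$. By Lemma 9.4, basic rings exist, and each basic ring $R$ of $U'$ lies in a basic ring $R''$ of any further extension $U''$.

Suppose that a variation $X:U'\to U''$ kills $K$ and sends each $y_j$ to $0$ or to $y_j$. Since $Xh_l=0$, it maps $K[F'(h_l)]$ into $K[F''(h_l)]$. By the quotient rule, it maps $R$ into $R''$.

**Lemma 9.5.** *Let $R$ be a basic ring of an extension $U'$. Let $g\in\sum_{l\in I}K[F'(h_l)]$, where $I\subset\{1,\dots,W\}$. If $g$ is not transversal, then $g$ is constant.*

*Proof.* We use induction on $|I|$, for all $U'$ and $R$ at once. The case $I=\emptyset$ is trivial. Otherwise assume that $1\in I$, and put $M=K(F'(h_1))$. Let $w=\partial_ig$ be any entry of $dg$. It also lies in $\sum_{l\in I}K[F'(h_l)]$.

*Step 1: $w$ is algebraic over $M(y)$.* By Lemma 4.3, there is a variation $X:U'\to U''$ that kills $M(y)$ and kills no element transcendental over $M(y)$. It kills $P$, $Q$, $dP$ and $dQ$, so it maps $\mathfrak m$ into $\mathfrak m''$. Applying it to $dg\wedge dP\wedge dQ$, we see that $Xg$ is not transversal.

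The element $Xg$ involves only the indices in $I\setminus\{1\}$, so it is constant by induction. Hence $Xw=\partial_iXg=0$, as required.

*Step 2: $w$ is algebraic over $M$.* We remove the summands of $w$ one at a time, as in Fréchet's characterization of polynomials. Fix $j$. The derivation $\vartheta=y_j\,\partial/\partial y_j$ of $M(y)$ extends uniquely to the finite extension $M(y,w)$, and it maps that field into itself.

Go through the indices $l\in I$ in turn. At each turn, Lemmas 9.1 and 4.3 give a variation $X_l$ from the current field to a larger one with two properties. It kills $K$ and all the functions of $h_1$ and of $h_l$ in the current field, and it acts on $y$ as $\vartheta$ does.

The $l$-th summand of $w$ remains a $K$-linear combination of functions of $h_l$ until $X_l$ kills it. So the composition of the $X_l$ kills $w$. Each $X_l$ agrees with $\vartheta$ on $M(y,w)$, and therefore $\vartheta^{|I|}w=0$.

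Suppose that $\vartheta w\ne0$, and let $\vartheta^kw$ be the last nonzero iterate. Then $u=\vartheta^{k-1}w/\vartheta^kw$ satisfies $\vartheta u=1$. Taking the trace to $M(y)$, we obtain a rational function whose image under $\vartheta$ is a positive integer. This is impossible, because the Laurent expansion in $y_j$ of such an image has no constant term.

So $\vartheta w=0$ for every $j$. The coefficients of the minimal polynomial of $w$ over $M(y)$ are then independent of $y$, which proves the claim.

*Step 3: the elements algebraic over $M$ are units.* Let $A$ be the ring of elements of $R$ that are algebraic over $M$. It contains $K$ and the entries of $dg$, and it is stable under the $\partial_i$. We claim that $A\cap\mathfrak m=0$.

By Lemmas 9.1 and 4.3, there are variations $Y_1,\dots,Y_r:U'\to U''$ that kill $M$, and hence $A$, such that $Y_j$ acts on $y$ as $y_j\,\partial/\partial y_j$.

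If $A\cap\mathfrak m\ne0$, then differentiation and (9.1) produce an element $u\in A$ of order one. Write $u=\alpha P+\beta Q$ with $\alpha,\beta\in R$. For $j=1,2$ we have
$$0=Y_ju\equiv(\alpha v_j+\beta)\,y_j\pmod{\mathfrak m''}.$$
Since $y_1$, $y_2$ and $v_1-v_2$ are units, we get $\alpha,\beta\in\mathfrak m$. Then $u\in\mathfrak m^2$, a contradiction. So $A\cap\mathfrak m=0$, and $A$ is a field.

*Step 4: conclusion.* The $y_j$ are algebraically independent over $A$, by Lemma 9.1. Consider the proper ideal $J=\mathfrak m\cap A[y]$, which contains $P$ and $Q$.

Let $c\in K^r$ be parallel to the subspace $P=Q=0$. The derivation $\sum_j(c_j/y_j)Y_j$ maps $R$ into $R''$ and kills $P$ and $Q$, so it maps $\mathfrak m$ into $\mathfrak m''$. On $A[y]$ it equals $\sum_jc_j\,\partial/\partial y_j$.

Thus $J/(P,Q)$ is a proper ideal of the polynomial ring $A[y]/(P,Q)$, and it is stable under all partial derivatives. Hence it is zero, and $J=(P,Q)A[y]$. The entries of $dg\wedge dP\wedge dQ$ lie in $J$, so $dg=0$ by Lemma 9.2. ∎

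### 9.4. End of the proof

*Proof of Theorem 6.1.* We have already seen that $a$ is nonconstant. By Lemma 9.3, it is enough to show that every $f$ in $\mathcal G_1^*$ or $\mathcal S_2^*$ lies in a good ring.

If $f\in\mathcal G_1^*$, then $f$ lies in the ring generated by $K$ and finitely many fields $F(h)$ with nonconstant $h\in K$. These $h$ are transversal, and we apply Lemma 9.4 to each in turn, starting from $R_0$.

If $f\in\mathcal S_2^*$, then $f$ is a finite sum of elements of fields $F(g_i)$ with nonconstant $g_i\in\mathcal S_1^*$. Choose nonconstant $h_1,\dots,h_W\in\mathcal S_0^*$ such that all the $g_i$ lie in $\sum_lF(h_l)$, and take a basic ring in $U$. By Lemma 9.5, every $g_i$ is transversal. Applying Lemma 9.4 to each $g_i$ in turn gives a good ring that contains $f$. ∎

## References

[1] P. Baldi and R. Vershynin. The quarks of attention. arXiv:2202.08371, 2022.

[2] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

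[3] K. Filom, K. P. Kording, and R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.

[4] D. Hendrycks and K. Gimpel. Gaussian error linear units (GELUs). arXiv:1606.08415, 2016.

[5] E. R. Kolchin. *Differential Algebra and Algebraic Groups* (1973) and *Differential Algebraic Groups* (1985). Academic Press.

[6] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114:953–956, 1957.

[7] K. A. Ribet. Galois action on division points of abelian varieties with real multiplications. *Amer. J. Math.* 98, 1976.

[8] M. Rosenlicht. Integration in finite terms. *Amer. Math. Monthly* 79, 1972.

[9] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[10] B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

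[11] S. Salishev, Z. Volkovich, and O. Granichin. Transformers as generic deep neural networks: exact compilation, the cost of removing activation-activation products, and multi-agent attention clustering. arXiv:2610.28958, 2026.

[12] N. Shazeer. GLU variants improve transformer. arXiv:2002.05202, 2020.

[13] M. E. Sweedler. A units theorem applied to Hopf algebras and Amitsur cohomology. *Amer. J. Math.* 92, 1970.

[14] M. Telgarsky. Benefits of depth in neural networks. *Conference on Learning Theory*, 2016.

[15] A. Vaswani et al. Attention is all you need. *Advances in Neural Information Processing Systems* 30, 2017.

[16] A. G. Vitushkin. On Hilbert's thirteenth problem and related questions. *Russian Math. Surveys* 59:11–25, 2004.

[17] J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.
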